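# Exact Algorithms for $k$-Means and $k$-Median Instances That Are Stable Only Under Geometric Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friggstad, Khodamoradi and Salavatipour proved that, for every fixed $\alpha>1$, multi-swap local search solves $\alpha$-stable instances of discrete $k$-means and $k$-median in doubling metrics in polynomial time. They require the optimal centres to survive all perturbations of the distances, including those that violate the triangle inequality. If only metric perturbations are considered, the best guarantee we know of needs $\alpha\ge2$, even in the plane.

We show that every fixed $\alpha>1$ suffices under metric perturbations. This holds whether the perturbations preserve the optimal centres or only the optimal partition. We also solve continuous $k$-means in fixed-dimensional $\mathbb R^d$ exactly in polynomial time, provided the optimal partition survives all maps of the data into $\mathbb R^d$ with distortion at most $\alpha$.

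## 1 Introduction

Stability, introduced by Bilu and Linial [6] and brought to centre-based clustering by Awasthi, Blum and Sheffet [4], expresses the belief that a meaningful clustering should not depend on small errors in the distances. The strength of this assumption depends on both the size and the kind of errors allowed. Measuring the data slightly differently produces another metric, so it is natural to ask for stability only against metrics. We show that in low dimension this is enough, however small the stability constant is.

A discrete instance consists of a multiset $X$ of clients, a set $F$ of candidate centres, a metric $\delta$ on the finite set $V=X\cup F$, and an integer $k$. A *solution* is a set $S\subseteq F$ of size $k$, and
$$\mathrm{cost}(S)=\sum_{j\in X}\delta(j,S)^p,$$
where $p=1$ for $k$-median and $p=2$ for $k$-means. The values $\delta(j,i)^p$ are rationals given in binary. An *assignment* is a map $\sigma:X\to F$ with at most $k$ values. It costs $\sum_j\delta(j,\sigma(j))^p$, and its fibres partition $X$.

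**Definition 1 (metric stability).** An *$\alpha$-metric perturbation* is a metric $\delta'$ on $V$ with $\delta\le\delta'\le\alpha\delta$. An instance is

- *$\alpha$-centre-stable* if some solution is optimal under every $\alpha$-metric perturbation;
- *$\alpha$-partition-stable* if one partition into $k$ nonempty clusters is induced by every optimal assignment under every $\alpha$-metric perturbation.

In continuous $k$-means the centres may be anywhere in $\mathbb R^d$. There we only allow the points themselves to move.

**Definition 2 (deformation stability).** A continuous $k$-means instance $X\subset\mathbb Q^d$ is *$\alpha$-deformation-stable* if one partition into $k$ nonempty clusters is the unique optimum for $f(X)$ whenever $f:X\to\mathbb R^d$ satisfies $\|x-y\|\le\|f(x)-f(y)\|\le\alpha\|x-y\|$ for all $x,y\in X$.

### 1.1 Previous work

For general metrics and arbitrary perturbations, exact algorithms were given for $\alpha\ge3$ in [4] and for $\alpha\ge1+\sqrt2$ by Balcan and Liang [5]. Angelidakis, Makarychev and Makarychev [2] reached $\alpha\ge2$ using only metric perturbations. Their *metric perturbation resilience* is partition stability with $F=X$. Local search for $k$-median with $\alpha>3$ is analysed in [10, 16].

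The closest work is that of Friggstad, Khodamoradi and Salavatipour [11]. They handle every fixed $\alpha>1$ in doubling metrics, assuming that one solution is the unique optimum for every symmetric function between $\delta$ and $\alpha\delta$. They also prove hardness for some $\alpha>1$ in unbounded dimension, unless NP = RP. Khodamoradi, Mansouri and Zilles [14] extended the algorithm to penalties and multiple optima, again using non-metric perturbations.

Agarwal et al. [1] obtain running times near-linear in $|X|$ in fixed Euclidean dimension when $\alpha\ge2+\sqrt3$. Fast approximation schemes are known without any stability assumption [7, 8], but an approximate solution need not recover the optimal clusters.

### 1.2 Our Results

**Theorem 1.** *For fixed $d\ge1$ and $\alpha>1$, local search solves $\alpha$-centre-stable instances of $k$-means and $k$-median in polynomial time when $F$ has doubling dimension at most $d$.*

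**Theorem 2.** *The same holds for $\alpha$-partition-stable instances.*

**Theorem 3.** *For fixed $d\ge2$ and $\alpha>1$, $\alpha$-deformation-stable instances of continuous $k$-means in $\mathbb R^d$ can be solved in polynomial time.*

In all three theorems $k$ is part of the input and the algorithm is deterministic. Theorem 1 contains the algorithmic theorem of [11], and their hardness result shows that the bound on the dimension cannot be dropped. Theorem 2 lowers the constant $2$ of [2] to any constant above $1$ in doubling metrics, and it allows Steiner points. The gain is in the class of instances solved. As in [11], the exponent of the running time is a large function of $\alpha$ and $d$.

No choice of the stability constant in [11] covers our class, even on the line. Let $k=3$ and $F=\{0,1/w,10,20\}$ with $w\ge2$. Place $5w^3$ clients at $0$, $w$ clients at $1$, and one client at each of $10$ and $20$. Under a $2$-metric perturbation, $\{0,10,20\}$ costs at most $4w$, while omitting $0$ costs at least $5w$. Exchanging $10$ or $20$ for $1/w$ loses at least $9$ and gains at most $8$. So the instance is $2$-stable in both senses of Definition 1. However, if $0<\epsilon\le1$ and $w>100/\epsilon$, stretching the single pair $\{0,1\}$ by $1+\epsilon$ changes both the optimal centres and the optimal partition.

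**Techniques.** The proof in [11] stretches every client–centre pair that the current solution does not use. This makes the optimality gap proportional to the cost of the clients that change centres. That conclusion is false for metric perturbations. With $w+1$ clients at one site and $w$ at another, the first site is the better centre in every metric, yet the relative gap is $1/w$.

For Theorem 1 we therefore choose the test swaps first and build the perturbation from them. The distance from a point to an open centre after the worst test swap is a Lipschitz function. This function defines a metric perturbation that pays for the error of the swaps.

For Theorem 2 the centres may move under a perturbation, and we instead study a minimal metric with the same optimum value. For Theorem 3 we use three explicit deformations.

**Outline of the paper.** Section 2 describes the algorithm and the test swaps. Sections 3, 4 and 5 prove Theorems 1, 2 and 3.

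## 2 The Algorithm and Its Test Swaps

We use the algorithm of [11] with a different constant $\rho=\rho(\alpha,d)$.

> **Algorithm 1 ($\rho$-swap local search).** Start with any solution $S$. While some solution $S'$ with $|S\setminus S'|\le\rho$ is cheaper than $S$, replace $S$ by the cheapest such $S'$.

Fix any solution $S$ and an optimal solution $O$. Let $\Gamma=\mathrm{cost}(S)-\mathrm{cost}(O)$, and let $I\ge0$ be the largest improvement available in one step from $S$. It suffices to prove that
$$I\ge \Gamma/(Ck^3)\tag{1}$$
for a constant $C=C(\alpha,d)$. Indeed, scale all costs to integers, which have polynomial bit length. By (1), the gap drops below $1$, and hence to $0$, after polynomially many iterations. This convergence argument is from [11].

For $x\in V$, let $s_x$ and $o_x$ be nearest centres in $S$ and $O$, with ties broken in a fixed way. Put
$$h(x)=\delta(x,S),\qquad g(x)=\delta(x,O),\qquad m(x)=\max\{g(x),h(x)\}.$$
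Doubling dimension $d$ means that every ball is covered by $2^d$ balls of half the radius. We only use the resulting packing bound: for $A\ge1$, an $a$-separated subset of $F$ of diameter at most $Aa$ has at most $(2A)^{O(d)}$ points.

### 2.1 Blocks

The nets, pairs and bands below adapt ideas of Friggstad, Rezapour and Salavatipour [12]. We need a version in which prescribed sets of centres are never split.

Fix $K\ge8$, $0<\eta\le1/100$, and a $1$-Lipschitz function $\ell\ge m$ on $V$.

Scan $S\setminus O$ in order of increasing $\ell$. If an earlier *net centre* lies within $\eta\ell(v)$ of the current centre $v$, let $r(v)$ be such a centre. Otherwise make $v$ a net centre and put $r(v)=v$. Do the same separately for $O\setminus S$, and put $r(v)=v$ on $S\cap O$.

Distinct net centres $u,v$ on the same side satisfy $\delta(u,v)>\eta\max\{\ell(u),\ell(v)\}$. Since $\ell(s_x),\ell(o_x)\le2\ell(x)$, we also have
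$$\delta(x,r(s_x)),\ \delta(x,r(o_x))\ \le\ m(x)+2\eta\ell(x)\ \le\ 2\ell(x).\tag{2}$$

A *block system* is a family of subsets of $S\triangle O$, called *blocks*, such that:

- each centre of $S\setminus O$ is in exactly one block, and each centre of $O\setminus S$ is in at least one;
- each block is a singleton or is *mixed*, meaning that it meets both $S$ and $O$;
- $\mathrm{diam}(B)\le K\ell(v)$ for every block $B$ and every $v\in B$.

We *saturate* the system as follows. While there are singleton blocks $\{s\},\{o\}$ of net centres $s\in S$, $o\in O$ with $\delta(s,o)\le8\min\{\ell(s),\ell(o)\}$, merge them.

To *swap* a family of blocks is to remove their $S$-centres from $S$ and add their $O$-centres. After any swap, all of $S\cap O$ and at least one member of each mixed block are open.

**Lemma 1.** *If $T$ results from swapping any family of blocks of a saturated system, then $\delta(x,T)\le4K\ell(x)$ for all $x\in V$.*

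*Proof.* We use induction on $\ell(x)$. Let $s=r(s_x)$ and $o=r(o_x)$. If either lies in $S\cap O$, then (2) suffices. This covers the case $\ell(x)=0$. If either has $\ell$-value at most $\ell(x)/2$, induction gives $\delta(x,T)\le2\ell(x)+2K\ell(x)$.

Otherwise $\delta(s,o)\le4\ell(x)\le8\min\{\ell(s),\ell(o)\}$. By saturation, some $v\in\{s,o\}$ lies in a mixed block. Since $\ell(v)\le3\ell(x)$, we get $\delta(x,T)\le2\ell(x)+3K\ell(x)$. ∎

### 2.2 A Structural Theorem for Block Systems

For each net centre $v$, fix a block $B(v)$ containing it.

**Theorem 4.** *The blocks of a saturated system can be randomly partitioned into cells with the following properties.*

1. *Each cell has at most $\rho_0=\rho_0(K,\eta,d)$ blocks. A block with no net centre is a cell by itself.*
2. *If $u,v$ are net centres with $\delta(u,v)\le(4/\eta)\min\{\ell(u),\ell(v)\}$, then $B(u)$ and $B(v)$ share a cell with probability at least $1-\eta^2$.*
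3. *For each $x\in V$, with probability at least $1-\eta^2$, every $T$ obtained by swapping a union of cells satisfies $\delta(x,T)\le m(x)+5K\eta\ell(x)$. On this event the bound persists if singleton blocks of $O$ other than $\{r(o_x)\}$ are left out of the swap.*

*Proof.* For each block of the form $B(v)$, choose one such $v$ as its *leader*. Every other block becomes its own cell. It remains to partition the leaders.

Let $u,v$ be as in item 2, and let $u',v'$ be the leaders of $B(u),B(v)$. Since $\ell$ is Lipschitz and blocks have bounded diameter, the $\ell$-values of these four points agree within a factor $(K/\eta)^{O(1)}$. Hence $\delta(u',v')\le\Lambda\min\{\ell(u'),\ell(v')\}$ for some $\Lambda=(K/\eta)^{O(1)}$.

Let $Q=(1+\Lambda)^{2/\eta^2}$. Split the leaders into bands $\ell\in[a,Qa)$, using a uniformly random shift on the logarithmic scale. The ratio of $\ell(u')$ and $\ell(v')$ is at most $1+\Lambda$, so they are split with probability at most $\eta^2/2$.

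Within the band $[a,Qa)$ we use standard ball carving (see [13]). Take an ordered $\Delta$-net $Y$ of its leaders and a uniformly random radius in $[\Delta,2\Delta]$. Each leader joins the first point of $Y$ within that radius.

This separates $u'$ and $v'$ only if the radius falls between their distances to some $y\in Y$ within $2\Delta$ of one of them. There are $2^{O(d)}$ such points $y$, so the probability is at most $2^{O(d)}\Lambda Qa/\Delta$. A choice $\Delta=2^{O(d)}\Lambda Qa/\eta^2$ makes this at most $\eta^2/2$, which proves item 2.

The leaders of a cell form two $\eta a$-separated sets of diameter at most $4\Delta$. The packing bound gives item 1.

For item 3, let $s=r(s_x)$ and $o=r(o_x)$. If either is in $S\cap O$, use (2). If either has $\ell$-value at most $\eta\ell(x)$, use (2) and apply Lemma 1 at that point. Otherwise item 2 applies to $s,o$. When their blocks share a cell, one of $s,o$ is open, and (2) finishes the proof. ∎

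### 2.3 Balanced Swaps

The *excess* of a family of blocks is $\sum_B(|B\cap O|-|B\cap S|)$. Suppose that blocks have size at most $b$, and that the total excess is zero, possibly after deleting some singleton blocks of $O$. Every cell has excess in $[-q,q]$, where $q=b\rho_0$.

The nonempty cells can then be combined into *groups* of excess zero, each with at most $2q+1$ cells. To see this, order the cells so that all partial sums of the excess stay in $[-q,q]$. If more than $2q+1$ cells remain, two of the first $2q+2$ partial sums agree. Remove the segment between them as a group and repeat.

Consider any partition of the remaining blocks into groups of excess zero, each with at most $\rho$ centres of $S$. Let $T_P$ be the result of swapping the group $P$. Define
$$Z(x)=\max\Big\{h(x),\max_P\delta(x,T_P)\Big\},\qquad e_j=h(j)^p-g(j)^p+\sum_P\big(\delta(j,T_P)^p-h(j)^p\big).$$
Every group contains a centre of $S$, so there are at most $k$ groups. Each $T_P$ has at most $k$ centres and can be padded to a solution, so $\mathrm{cost}(T_P)-\mathrm{cost}(S)\ge-I$. Therefore
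$$\Gamma-kI\le\sum_{j\in X}e_j.\tag{3}$$

**Lemma 2.** *For every client $j$:*

1. *$e_j\le Z(j)^p$.*
2. *If $o_j\in S$ or $o_j$ lies in some group, then $e_j\le Z(j)^p-m(j)^p$.*
3. *If $o_j\in S$ or some group contains both $s_j$ and $o_j$, then $e_j\le0$.*

*Proof.* Only a group containing $s_j$ can contribute a positive term to the sum, and that term is at most $Z(j)^p-h(j)^p$. So $e_j\le Z(j)^p-g(j)^p$. This proves item 1, and item 2 when $g(j)\ge h(j)$.

If $g(j)<h(j)$, then $o_j\notin S$, and a group containing $o_j$ contributes at most $g(j)^p-h(j)^p$. The other groups contribute at most $Z(j)^p-h(j)^p$ in total, which proves item 2.

In item 3, $o_j$ is open whenever $s_j$ is closed, and the sum is at most $g(j)^p-h(j)^p$. ∎

## 3 Solving Centre-Stable Instances

Let $O$ be optimal under all $\alpha$-metric perturbations. Choose $0<\epsilon\le1/10$ with $(1+\epsilon)/(1-\epsilon)\le\alpha$. By scaling, $O$ is optimal for every metric between $(1-\epsilon)\delta$ and $(1+\epsilon)\delta$. We apply Section 2 with
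$$\ell=m,\qquad K=8,\qquad \eta=\epsilon^3/4000,$$
and write $\zeta=72\eta\le\epsilon^3/48$.

### 3.1 Choosing the Swaps

For $s\in S\setminus O$ let
$$A(s)=\{o\in O\setminus S:\ s_o=s,\ h(o)\le2g(s)\}.$$
Every $o\in A(s)$ has $h(o)\ge g(s)$. Let $N(s)$ be a maximal subset of $A(s)$ with pairwise distances above $g(s)$, built greedily starting from a member nearest to $s$.

The set $\{s\}\cup N(s)$ has diameter at most $4g(s)$ and size at most some $b=2^{O(d)}$, where we take $b\ge2$. Put $q=b\rho_0$ as before.

Let $U$ be the set of non-net centres of $S\setminus O$. If $|U|\ge(2q+1)/\eta^2$, call all members of $U$ *spare*. Otherwise no centre is spare.

Take the block $\{s\}\cup N(s)$ for each non-spare $s\in S\setminus O$, and make all other centres of $S\triangle O$ singletons. These blocks partition $S\triangle O$, so their excess is zero. Saturate them, sample cells, and form groups. Then make one adjustment.

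- If the members of $U$ are spare, each is a cell by itself. Permute them uniformly at random among their positions in the groups.
- Otherwise merge all groups that meet $U\cup r(U)$ into one group.

All groups have excess zero and constant size. Choose $\rho$ large enough to swap any two of them at once. A non-spare $s\in S\setminus O$ always shares a group with $r(s)$, whereas a spare $s$ does so with probability at most $(2q+1)/|U|\le\eta^2$.

Let $Z$ be as in Section 2.3. Let $Z_*(x)$ be the maximum of $\delta(x,T)$ over all $T$ obtained by swapping a union of cells. Both $S$ and $O$ arise in this way, so $Z_*\ge m$. Also $Z_*\ge Z\ge h$.

Using an independent coin, let $W=Z$ with probability $1-\eta^2$ and $W=Z_*$ otherwise. Define
$$R(x)=\big(\mathbf E\,[W(x)^p]\big)^{1/p}.$$

**Lemma 3.** *The function $R$ is $1$-Lipschitz, and:*

1. *$R\le(1+\zeta)m$.*
2. *$R(s)\le g(s)/2$ for every spare $s$.*
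3. *If $s\in S\setminus O$ is not spare and $o\in A(s)$, then always $W(s)\le h(o)$ and $W(o)\le h(o)$.*

*Proof.* Every outcome of $W$ is $1$-Lipschitz, so $R$ is too, by Minkowski's inequality. Theorem 4(3) and Lemma 1 give $R\le m+5K\eta m+\eta^{2/p}\cdot4Km$, which proves item 1.

For spare $s$, with probability at least $1-2\eta^2$ we have $W=Z$ and $s,r(s)$ lie in different groups. In that case $W(s)\le\eta g(s)$. With Lemma 1 this gives $R(s)\le(\eta+32\sqrt2\,\eta)g(s)\le g(s)/2$.

For item 3, either $s$ is open or all of $N(s)$ is open. We have $\delta(o,s)=h(o)$, $\delta(s,N(s))\le h(o)$ and $\delta(o,N(s))\le g(s)\le h(o)$. ∎

### 3.2 A Metric Perturbation That Pays for the Swaps

**Lemma 4.** $\ \Gamma\ge\sum_{j\in X}\big(R(j)^p-m(j)^p\big)$.

*Proof.* Define
$$G=\min\{(1+\epsilon)g,\ R\},\qquad\delta'(x,y)=\max\big\{(1-\epsilon)\delta(x,y),\ |G(x)-G(y)|\big\}.$$
Since $G$ is $(1+\epsilon)$-Lipschitz, $\delta'$ is a metric between $(1-\epsilon)\delta$ and $(1+\epsilon)\delta$. Since $G$ vanishes on $O$, we have $\delta'(j,O)\ge G(j)$. Stability therefore gives $\sum_j\big(\delta'(j,S)^p-G(j)^p\big)\ge0$. By Lemma 3(1), $G=R$ on $S$.

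Fix a client $j$ and write $s=s_j$, $o=o_j$, $c=h(j)$ and $c_*=g(j)$. It suffices to show that
$$\delta'(j,S)^p-G(j)^p\le c^p-c_*^p-\big(R(j)^p-m(j)^p\big).\tag{4}$$

If $G(j)=R(j)$, then $\delta'(j,s)\le c$ because $R$ is $1$-Lipschitz. Then (4) follows from $m(j)\ge c_*$.

So assume $G(j)=(1+\epsilon)c_*<R(j)$. Lemma 3(1) forces $m(j)=c>c_*$ and gives $R(j)^p\le(1+3\zeta)c^p$. Now (4) is implied by
$$\delta'(j,S)^p+R(j)^p\le2c^p+\epsilon c_*^p.\tag{5}$$

**Case 1: $c_*\ge\epsilon c/4$.** We have $G(j)-G(s)\le R(j)-R(s)\le c$, and
$$G(s)-G(j)\le(1+\zeta)(c+c_*)-(1+\epsilon)c_*\le c+2\zeta c-\epsilon^2c/4\le c.$$
So $\delta'(j,s)\le c$. Since $\epsilon c_*^p\ge\epsilon^3c^p/16\ge3\zeta c^p$, (5) holds.

**Case 2: $c_*<\epsilon c/4$.** Let $s'=s_o$. We have $c-c_*\le h(o)\le c+c_*$, so $o\notin S$ and $\delta(j,s')\le(1+\epsilon/2)c$. Also $G(j)\le c/2$. Hence for both $t\in\{s,s'\}$,
$$\delta'(j,t)\le\max\{(1-\epsilon/2)c,\ R(t)-(1+\epsilon)c_*\}.\tag{6}$$

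**Subcase 2.1: $R(t)\le0.9c$ for some $t\in\{s,s'\}$.** Then (6) gives $\delta'(j,S)^p\le(1-\epsilon/2)c^p$. Since $3\zeta\le\epsilon/2$, (5) holds.

**Subcase 2.2: $R(s),R(s')>0.9c$.** For both $t\in\{s,s'\}$ we have $0.8c<g(t)\le\delta(t,o)\le1.1c$, where the first inequality uses Lemma 3(1). So neither centre is in $O$, and by Lemma 3(2) neither is spare. Moreover $h(o)\le2g(s')$, so $o\in A(s')$.

Lemma 3(3) gives $R(s')\le c+c_*$. Then (6) gives $\delta'(j,s')\le c-\epsilon c_*$, so
$$\delta'(j,S)^p\le c^p-\epsilon c_*c^{p-1}.\tag{7}$$

Lemma 3(3) also shows that $W(j)\le c_*+h(o)\le c+2c_*$ always. The net centres $r(s)$ and $r(o)$ have $\ell$-values at least $0.7c$ and are within $2c$ of each other. By Theorem 4(2), and because $s$ shares a group with $r(s)$, the centres $s$ and $r(o)$ share a group with probability at least $1-\eta^2$.

On that event, every swap of one group leaves $s$ open or opens $r(o)$. Both are within $c$ of $j$. Thus $W(j)\le c$ with probability at least $1-2\eta^2$, and
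$$R(j)^p\le c^p+2\eta^2\big((c+2c_*)^p-c^p\big)\le c^p+10\eta^2c_*c^{p-1}.$$
Adding this to (7) proves (5). ∎

### 3.3 Convergence in Polynomial Time

The small weight that $W$ places on $Z_*$ provides the slack needed for (1).

*Proof of Theorem 1.* Put
$$E_1=\sum_j\mathbf E[Z(j)^p-m(j)^p],\qquad E_*=\sum_j\mathbf E[Z_*(j)^p-m(j)^p].$$
Inequality (3) and Lemma 2(2) give $\Gamma-kI\le E_1$.

Now merge two uniformly random groups, if there are at least two, and apply (3) again. For the merged groups, Lemma 2(2) gives $e_j\le Z_*(j)^p-m(j)^p$, and this bound is nonnegative. It is zero if $s_j$ or $o_j$ lies in $S\cap O$. Otherwise, conditionally on the groups before the merge, $s_j$ and $o_j$ end up together with probability at least $1/k^2$, and then $e_j\le0$. Hence
$$\Gamma-kI\le(1-1/k^2)E_*.$$

We may assume $\Gamma-kI>0$, since otherwise (1) holds. Then $E_*\ge(1+1/k^2)(\Gamma-kI)$, and Lemma 4 yields
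$$\Gamma\ge(1-\eta^2)E_1+\eta^2E_*\ge(1+\eta^2/k^2)(\Gamma-kI).$$
Rearranging gives $I\ge\eta^2\Gamma/(2k^3)$, which is (1). ∎

## 4 Solving Partition-Stable Instances

The case $k=1$ is trivial, so from now on $k\ge2$. For $o\in O$, let $C_o=\{j\in X:o_j=o\}$ and $L_o=\delta(o,O\setminus\{o\})$. Both remaining theorems go through the following condition.

**Definition 3.** For $0<\gamma\le1/2$, an optimal solution $O$ is *$\gamma$-rigid* if there are sets $H_o$ with $C_o\cup\{o\}\subseteq H_o\subseteq V$ such that, for all distinct $o,o'\in O$:

- **(a)** $\delta(y,o)\le\delta(o,o')/\gamma$ for all $y\in H_o$;
- **(b)** $\delta(y,y')\ge3\gamma\,\delta(o,o')$ for all $y\in H_o$ and $y'\in H_{o'}$;
- **(c)** $\mathrm{cost}(S)-\mathrm{cost}(O)\ge\gamma\sum_j\delta(s_j,H_{o_j})^p$ for every solution $S$.

### 4.1 Local Search Solves Rigid Instances

We will open some centres several times and compensate by omitting others. Budget repairs in this spirit appear in [3, 9].

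**Lemma 5.** *If $O$ is $\gamma$-rigid, then for a suitable $\rho=\rho(\gamma,d)$ every solution $S$ has $I\ge\Gamma/(2k)$.*

*Proof.* Let $g_2(x)$ be the distance from $x$ to its second nearest centre of $O$. We apply Section 2 with
$$\ell=\max\{h,g_2\},\qquad K=2/\gamma^2,\qquad\eta=\gamma/(200K^3),$$
and put $M=\lceil\eta^{-2}\rceil$.

Let $\widehat H_o=\{y\in V:\delta(y,H_o)\le\gamma L_o\}$. By (b), these sets are disjoint, and $g_2(y)\ge2\gamma L_o$ for $y\in\widehat H_o$. By (a), $\mathrm{diam}(\widehat H_o)\le4L_o/\gamma\le K\ell(y)$ for each such $y$.

For each $o\in O\setminus S$ with $n_o:=|S\cap\widehat H_o|\ge1$, split $S\cap\widehat H_o$ into $\lceil n_o/M\rceil$ sets of size at most $M$. Add $o$ to each of them to form a block. All remaining centres of $S\triangle O$ are singletons. With sums taken over these $o$, the total excess is
$$z=\sum_o(\lceil n_o/M\rceil-1)\le\frac1M\sum_o(n_o-1).$$
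Because $|S|=|O|$, the singletons of $O$ outnumber those of $S$ by $\sum_o(n_o-1)\ge Mz$. Saturation preserves this difference.

Saturate the system and sample the cells. Independently, delete $z$ uniformly random singleton blocks of $O$. Each is deleted with probability at most $\eta^2$, and the total excess becomes zero. Form the groups, and let $\rho$ bound their size.

Consider a client $j$ with $o=o_j$, and let $\tau_j=\delta(s_j,H_o)$. If $s_j\in\widehat H_o$, then either $o\in S$ or $s_j$ and $o$ share a block. So $e_j\le0$.

Otherwise $\tau_j>\gamma L_o$. By (a), both $\mathrm{diam}(H_o)$ and $g_2(j)$ are at most $2L_o/\gamma\le K\tau_j$. Hence $\ell(j)\le2K\tau_j$.

With probability at least $1-3\eta^2$, the event of Theorem 4(3) holds for $j$ and neither $o$ nor $r(o)$ is deleted. Lemma 2(2) then gives
$$e_j\le(m(j)+5K\eta\ell(j))^p-m(j)^p\le15K\eta\,\ell(j)^p.$$
In every outcome, Lemmas 1 and 2(1) give $e_j\le16K^2\ell(j)^p$. Consequently
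$$\mathbf E[e_j]\le25K\eta\,\ell(j)^p\le100K^3\eta\,\tau_j^p=\gamma\tau_j^p/2.$$
By (3) and (c), $\Gamma-kI\le\Gamma/2$. ∎

### 4.2 Partition-Stable Instances Are Rigid

This subsection does not use the doubling dimension. For a metric $D$ on $V$, call $v\in F$ a *best centre* of $C_o$ if it minimizes $\sum_{j\in C_o}D(j,v)^p$. Let $H_o(D)$ be the set of $y\in V$ such that
$$D(u,y)+D(y,v)=D(u,v)$$
for some $u\in C_o$ and some best centre $v$ of $C_o$. If $y\in H_o(D)$ and $y'\in H_{o'}(D)$ have witnesses $(u,v)$ and $(u',v')$, the triangle inequality gives
$$D(u,v')+D(u',v)\le D(u,v)+D(u',v')+2D(y,y').\tag{8}$$

The last assertion of the next lemma is known as centre proximity [4]. The device of shortening one edge and passing to shortest paths comes from its proof in [2].

**Lemma 6.** *Let the instance be $\beta$-partition-stable, and let $O$ be any optimal solution. There is a metric $D$ with $\delta/\beta\le D\le\delta$ and the same optimum value as $\delta$, such that $C_o\cup\{o\}\subseteq H_o(D)$ and*
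$$D(j,y)=\delta(j,y)/\beta\qquad\text{whenever } j\in C_o,\ y\notin H_o(D).$$
*Moreover, $\delta(j,o')\ge\beta\,\delta(j,o)$ for all $j\in C_o$ and $o'\in O\setminus\{o\}$.*

*Proof.* The metrics between $\delta/\beta$ and $\delta$ with the same optimum value as $\delta$ form a nonempty compact set. Choose $D$ in this set minimizing $\sum_{x,y}D(x,y)$.

The assignment $j\mapsto o_j$ remains optimal for $D$, and $D(j,o_j)=\delta(j,o_j)$ for all $j$. So $o$ is a best centre of $C_o$, and $C_o\cup\{o\}\subseteq H_o(D)$.

By stability applied to $\beta D$, the optimal assignments for $D$ are exactly those that send each cluster to one of its best centres. Let $u\in C_o$, and let $v,v'$ be best centres of $C_o,C_{o'}$ with $o'\ne o$. Then $D(u,v)<D(u,v')$, since otherwise some optimal assignment would put $u$ together with $C_{o'}$. Taking $y=y'$ in (8) shows that the sets $H_o(D)$ are disjoint.

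Suppose $j\in C_o$, $y\notin H_o(D)$ and $D(j,y)>\delta(j,y)/\beta$. Shorten the edge $jy$ slightly and take the shortest-path metric. The new metric is still at least $\delta/\beta$.

No set $H_{o'}(D)$ contains both $j$ and $y$. So no $D$-shortest path from a client to a best centre of its cluster uses this edge. For a small enough change, the previously optimal assignments keep their cost and all others remain more expensive. This contradicts the minimality of $D$.

Finally, $o'\notin H_o(D)$ gives $\delta(j,o')=\beta D(j,o')\ge\beta D(j,o)=\beta\delta(j,o)$. ∎

**Lemma 7.** *If the instance is $(1+\theta)^2$-partition-stable with $0<\theta\le1$, then every optimal solution is $(\theta^2/54)$-rigid.*

*Proof.* Apply Lemma 6 with $\beta=1+\theta$, and put $H_o=H_o(D)$. The instance with metric $D$ is still $\beta$-partition-stable. So the last assertion of Lemma 6 also holds for $D$, with any choice of best centres.

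For (b), take $y,y'$ and their witnesses as in (8). Centre proximity and (8) give
$$\theta\big(D(u,v)+D(u',v')\big)\le2D(y,y').$$
Hence $D(u,u')\le3D(y,y')/\theta$. The same inequality for the points $u,u'$, with witnesses $(u,o)$ and $(u',o')$, gives $D(o,o')\le3D(u,u')/\theta$. Therefore $\delta(o,o')\le18\,\delta(y,y')/\theta^2$.

For (a), centre proximity for $\delta$ gives $\delta(u,o)\le\delta(o,o')/\theta$. Also
$$D(u,y)\le D(u,v)\le D(u,o')\le2\delta(o,o')/\theta.$$
So $\delta(y,o)\le2D(u,y)+\delta(u,o)\le5\delta(o,o')/\theta$.

For (c), the metric $D$ has optimum value $\mathrm{cost}(O)$, and $1-\beta^{-p}\ge\theta/2$. Thus
$$\mathrm{cost}(O)\le\sum_jD(j,s_j)^p\le\mathrm{cost}(S)-\frac\theta2\sum_{j:\,s_j\notin H_{o_j}}h(j)^p.$$
Since $j\in H_{o_j}$, we have $\delta(s_j,H_{o_j})\le h(j)$, and (c) follows. ∎

*Proof of Theorem 2.* Choose $0<\theta\le1$ with $(1+\theta)^2\le\alpha$. Lemmas 7 and 5 give (1). ∎

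## 5 Solving Deformation-Stable Instances of Continuous $k$-Means

Choose $\epsilon$ as in Section 3. By scaling, the optimal partition survives every map into $\mathbb R^d$ that multiplies distances by factors in $[1-\epsilon,1+\epsilon]$. Call such a map *admissible*.

Let $O$ be the set of centroids of the optimal clusters. These are distinct, because the optimum is unique. After any admissible map, every client must be at least as close to the new centroid of its own cluster as to any other new centroid.

### 5.1 Centre Proximity

**Lemma 8.** *There is $\theta=\theta(\epsilon,d)\in(0,1]$ such that $\|x-o'\|\ge(1+\theta)\|x-o\|$ for all distinct $o,o'\in O$ and all $x\in C_o$.*

*Proof.* Normalize so that $o=0$ and $o'=u$ is a unit vector. Write $C=C_o$ and $C'=C_{o'}$. The function
$$\mu(x)=\|x-u\|^2-\|x\|^2=1-2\langle x,u\rangle$$
is nonnegative on $C$ and has mean $1$ there. We first derive two estimates from optimality, and then apply two deformations.

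*Few points are far away.* Let $w$ be a unit vector and $t>0$. Suppose a fraction $\varphi$ of $C$ has $\langle x,w\rangle\ge t$. Move the centre $0$ to $tw$, let it serve those points, and send the rest of $C$ to $u$. The cost changes by at most $|C|(1-\varphi t^2)$, so $\varphi\le1/t^2$.

Using the $2d$ signed coordinate directions, at most a fraction $2d^2/t^2$ of $C$ has norm at least $t$. By integration, the mean of $\|x\|\cdot\mathbf 1[\|x\|\ge t]$ over $C$ is at most $4d^2/t$. The symmetric estimate holds for $C'$ about $u$. Since $\|x\|\ge2$ implies $\|x-u\|\ge\|x\|/2$, the mean of $\|x\|\cdot\mathbf 1[\|x\|\ge t]$ over $C'$ is at most $16d^2/t$ for $t\ge2$.

*Few points are near the bisector.* Suppose a fraction $\varphi$ of $C$ lies within $t\le1/4$ of the bisector of $0$ and $u$. Sending these points to $u$ costs at most $2t\varphi|C|$ extra. The remaining points of $C$ have $\sum\langle x,u\rangle\le-\varphi|C|/4$. Moving their centre to $-\varphi u/4$ saves at least $\varphi^2|C|/16$. So $\varphi\le32t$. The same holds for $C'$.

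*A spiral bounds the radius.* Let $r_0=320d^2$ and $r_1=r_0e^{\pi/\epsilon}$. Suppose some $x\in C$ has $\|x\|>r_1$. Fix a two-dimensional subspace containing $x$ and $u$. Let $f$ rotate the component of each point $y$ in this subspace by the angle $\omega\max\{0,\ln(\|y\|/r_0)\}$. We can choose $|\omega|\le\epsilon$ so that $f(x)=\|x\|u$.

This is the classical logarithmic spiral map. Its derivative differs from a rotation by at most $|\omega|$ in operator norm, and its inverse has the same form. Hence it is admissible.

By the first estimate, each of the two centroids moves by at most $32d^2/r_0=0.1$. So $f(x)$ is at distance at least $\|x\|-0.1$ from its own centroid and at most $\|x\|-0.9$ from the other. This is a contradiction. Thus $\|x\|\le r_1$ for all $x\in C$.

*A bump gives a margin.* Let $t=1/(400r_1)$, and suppose some $x\in C$ has $\mu(x)\le\epsilon t/2$. The map
$$f(y)=y+\epsilon\max\{0,\ t-\|y-x\|\}\,u$$
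is admissible, and it moves only points within $2t$ of the bisector. By the second estimate, each of the two centroids moves by at most $64\epsilon t^2$.

We have $\mu(f(x))\le-3\epsilon t/2$. Both old centroids are within $r_1+2$ of $f(x)$. Replacing them by the new centroids therefore changes the difference of squared distances by at most $6r_1\cdot64\epsilon t^2<\epsilon t$. So $f(x)$ is closer to the wrong centroid, a contradiction.

Every $x\in C$ therefore satisfies $\|x-u\|^2\ge\big(1+\epsilon t/(2r_1^2)\big)\|x\|^2$. ∎

### 5.2 Reduction to a Rigid Discrete Instance

The inflation map used below and inequality (10) are due to Le Gouic and Paris [15], who derive (10) from a margin condition. Here Lemma 8 shows that their map is admissible.

*Proof of Theorem 3.* Put $H_o=C_o\cup\{o\}$, and choose a rational $\gamma$ with $0<\gamma\le\epsilon\theta/4$. Lemma 8 gives condition (a).

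Let $y\in H_o$ and $y'\in H_{o'}$ with $o\ne o'$. Lemma 8 gives $(1+\theta)\|y-o\|\le\|y-y'\|+\|y'-o'\|$. Adding the symmetric inequality yields
$$\theta\big(\|y-o\|+\|y'-o'\|\big)\le2\|y-y'\|.\tag{9}$$
So $\|o-o'\|\le3\|y-y'\|/\theta$, which gives (b).

Let $\lambda=\epsilon\theta/2$ and $f(j)=j+\lambda(j-o_j)$. This map is admissible by (9), and it preserves all centroids. For any set $S$ of $k$ points, stability gives $\sum_j\|f(j)-s_j\|^2\ge\sum_j\|f(j)-o_j\|^2$.

Write $a_j=j-o_j$ and $b_j=s_j-o_j$. The last inequality says $2(1+\lambda)\sum_j\langle a_j,b_j\rangle\le\sum_j\|b_j\|^2$. Hence
$$\mathrm{cost}(S)-\mathrm{cost}(O)=\sum_j\big(\|b_j\|^2-2\langle a_j,b_j\rangle\big)\ge\frac{\lambda}{1+\lambda}\sum_j\|s_j-o_j\|^2,\tag{10}$$
which gives (c). So $O$ is $\gamma$-rigid for every finite candidate set $F\supseteq O$.

It remains to construct such a set. Let $\Delta=\mathrm{diam}(C_o)$, so that $\Delta\le2L_o/\gamma$. Every other client is at distance at least $3\gamma L_o>\gamma^2\Delta$ from $C_o$. Thus $C_o$ is the intersection of $X$ with a union of at most $\gamma^{-O(d)}$ closed balls of radius $\gamma^2\Delta$ centred at clients.

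Enumerate all such intersections, trying every distance between two clients, and zero, for $\Delta$. Let $F$ be the set of their centroids. This set has polynomial size and bit length, and it contains $O$.

By Lemma 5, Algorithm 1 on $(X,F)$ finds a solution of cost $\mathrm{cost}(O)$ in polynomial time. Its nearest-centre partition is the continuous optimum. ∎

## 6 Conclusion

In bounded dimension, stability under metric perturbations by any fixed factor above $1$ suffices for exact clustering in polynomial time. For continuous $k$-means, it suffices to consider deformations within the ambient space.

We leave two questions open. Can centre-stable instances be solved in time $f(\alpha,d)$ times a fixed polynomial? Can one find, for an arbitrary doubling instance, a solution that is exactly optimal for some $(1+\epsilon)$-metric perturbation? The second would be a certified algorithm in the sense of [16].
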